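# Sharp thresholds for clustering multilayer graphs with missing nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population is often recorded through many networks, each of which covers a small part of it and reflects its communities with an unknown strength. We determine how many such layers are needed to cluster better than chance. We consider a sparse two-community multilayer stochastic block model in which a node appears in each of $L$ layers with probability $\rho\to0$, and no layer can be clustered on its own. The problem is governed by $\kappa=\lim\rho L$ and by two explicit constants $\kappa_{\rm stat}\le\kappa_{\rm comp}$. Below $\kappa_{\rm stat}$ clustering is impossible, and above it clustering is possible in time $e^{O(1/\rho)}$. Above $\kappa_{\rm comp}$ polynomial time suffices. Below $\kappa_{\rm comp}$ we prove a low-degree lower bound, which holds for sums of arbitrary functions of $c/\rho$ layers. The constant $\kappa_{\rm comp}$ measures what the short cycles of a layer reveal about its strength. The two thresholds differ as soon as the strengths vary, even if every layer is assortative.

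## 1 Introduction

Clustering the nodes of a graph into communities is a basic task of network analysis. For one sparse graph with two symmetric communities, its limits are known exactly. A partition correlated with the truth can be found only above the Kesten–Stigum threshold, and there it can be found efficiently (Massoulié, 2014; Mossel et al., 2015, 2018).

Many datasets consist of several graphs, or layers, on one population. The layers seldom contain the same individuals, since each platform, survey or period has its own participants. Braun, Tyagi and Biernacki (2021) modelled this by keeping each node in each of $L$ layers with probability $\rho$. Their experiments suggested a threshold linking $\rho$ to the separation between communities, and they asked for the fundamental limit of the problem.

We answer this question for two symmetric communities when missingness is severe. Every layer sees a vanishing fraction of the nodes, and a typical node is seen a bounded number $\kappa$ of times. Each layer has a hidden random strength $\theta$ that lies below the Kesten–Stigum threshold. We find two thresholds,
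$$
\frac1{\kappa_{\rm stat}}=\sum_{k\ge1}\mathbb E\big[\theta^{2k}\big],\qquad 
\frac1{\kappa_{\rm comp}}=\sum_{k\ge1}\mathbb E\big[\mathbb E(\theta^k\mid X)^2\big],\tag{1.1}
$$
where $X$ is the limiting sequence of cycle counts of one layer.

### 1.1 Related work

**Missing nodes.** Braun et al. (2021) bound the misclustering rate of two methods, for any number of communities. One bound requires logarithmic degrees in every layer. For small $\rho$, the other requires $\rho^4L\gtrsim\log n$. Zheng et al. (2026) integrate overlapping noisy submatrices of a single low-rank matrix and prove detection lower bounds for that problem. We know of no earlier sharp weak recovery threshold for layers with missing nodes and unknown strengths.

**Complete layers with known parameters.** Sharp thresholds were obtained by Ma and Nandy (2021), Chatterjee et al. (2022), Yang et al. (2024) and Gong et al. (2026). The last paper shows that there is no computational gap for a bounded number of layers. In the last two papers the layers carry noisy copies of the labels, and the threshold has the same algebraic form as $\kappa_{\rm stat}$.

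**Complete layers with unknown signs.** The closest work is that of Lei, Zhang and Zhu (2023). When each layer may be assortative or disassortative, they show that the signal accumulates like $L$ statistically and like $\sqrt L$ for low-degree methods. They locate the computational threshold up to logarithmic factors. In the missing nodes setting we obtain exact constants, for a general law of the strengths, and also the order of the degree needed inside the gap.

**Techniques.** Counting self-avoiding walks comes from Massoulié (2014) and Hopkins and Steurer (2017), and colour coding from Alon et al. (1995). Our analysis of one layer adapts small subgraph conditioning (Janson, 1995; Mossel et al., 2015). Second moments were used to rule out recovery by Banks et al. (2016). Our notion of degree is a case of coordinate, or samplewise, degree (Hopkins, 2018; Brennan et al., 2021). Kunisky (2024) proves sharp bounds of this type when each observation involves a fixed number of nodes, whereas ours involve $\rho n\to\infty$ nodes. Conditional means of latent variables, given node degrees, also enter a threshold of Le Minh (2027) for contextual block models.

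### 1.2 Contributions

- Section 3 gives a polynomial-time algorithm that succeeds whenever $\kappa>\kappa_{\rm comp}$ (Theorem 1).
- Section 4 shows that $\kappa_{\rm stat}$ is the information-theoretic threshold, whether or not the strengths are known, and that it is reached in time $e^{O(1/\rho)}$ (Theorem 2).
- Section 5 shows that $\kappa_{\rm comp}$ is the exact low-degree threshold. Between the two thresholds the critical degree is of order $1/\rho$ (Theorem 3).

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, and $x^I=\prod_{i\in I}x_i$ for a vector $x$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ stand for positive constants that do not depend on $n$ and may vary between occurrences. The relation $a\ll b$ means $a/b\to0$. Inequalities are asserted for large $n$.

## 2 Problem setup

### 2.1 Stochastic Block Model (SBM)

Fix $d>0$ and let $m$ be large. Take a node set $J$, labels $\tau\in\{\pm1\}^J$ and a strength $\theta$. The law $\mathrm{SBM}(J,\tau,\theta)$ joins each pair $i\neq j$ in $J$ independently with probability
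$$
\frac dm\,(1+\delta\tau_i\tau_j),\qquad \delta=\theta/\sqrt d .
$$
When $|J|\sim m$, the mean degree tends to $d$ and the Kesten–Stigum threshold is $\theta^2=1$. The graph is assortative if $\theta>0$.

### 2.2 Multilayer SBM with missing nodes

Let $\sigma$ be uniform on $\{\pm1\}^n$ and put $m=\rho n$. Independently for each $l\in[L]$:

1. draw independent Bernoulli$(\rho)$ variables $w_i^{(l)}$, $i\in[n]$, and set $J_l=\{i:w^{(l)}_i=1\}$;
2. draw a strength $\theta_l\sim\mu$;
3. draw $A^{(l)}\sim\mathrm{SBM}(J_l,\sigma_{J_l},\theta_l)$.

We observe the sets $J_l$ and the graphs $A^{(l)}$, and denote the joint law by $\mathbb P$. The law $\mu$ is fixed and is not concentrated at $0$. It is supported on $[-\theta_*,\theta_*]$ with $\theta_*<\min(1,\sqrt d)$. Algorithms may use $d$, $\rho$ and $\mu$. Throughout the paper,
$$
\rho L\to\kappa\in(0,\infty),\qquad \frac{\log^2n}{n}\ll\rho\ll\frac1{\log^2n}.\tag{2.1}
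$$
In particular $m\gg\log^2n$ and $\log^2n\ll L\ll n$.

The overlap of $s\in\{\pm1\}^n$ is $\mathrm{ov}(s)=|s^T\sigma|/n$, so its misclustering rate is $(1-\mathrm{ov}(s))/2$. An estimator $\hat\sigma$ achieves *weak recovery* if
$$
\lim_{\epsilon\to0}\ \liminf_{n\to\infty}\ \mathbb P(\mathrm{ov}(\hat\sigma)\ge\epsilon)=1 .
$$

### 2.3 The two thresholds

Draw $\theta\sim\mu$. Given $\theta$, let $X=(X_k)_{k\ge3}$ have independent entries
$$
X_k\sim\mathrm{Poisson}\Big(\frac{d^k(1+\delta^k)}{2k}\Big).
$$
For a fixed $R\ge3$, let $\mathrm{cyc}(A)$ list the numbers of cycles of lengths $3,\dots,R$ in $A$. For one layer it converges in law to $X_{\le R}=(X_3,\dots,X_R)$, by Lemma 2. The thresholds are defined by (1.1). For comparison, let $1/\kappa_0=\sum_{k\ge1}(\mathbb E\theta^k)^2$, which is the value obtained by ignoring $X$.

**Proposition 1.** *If $\mu$ is a point mass at $\theta$, then $\kappa_{\rm stat}=\kappa_{\rm comp}=\kappa_0=\theta^{-2}-1$. Otherwise $\kappa_{\rm stat}<\kappa_{\rm comp}<\kappa_0$. If $\mu$ is uniform on $\{\pm\vartheta\}$, then $\kappa_{\rm stat}\sim\vartheta^{-2}$ and $\kappa_{\rm comp}\sim\vartheta^{-4}$ as $\vartheta\to0$.*

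All proofs are in the supplementary material.

## 3 A polynomial-time method: walks weighted by cycle counts

### 3.1 Summarizing one layer

Let $N_k^{(l)}(i,j)$ be the number of self-avoiding paths of length $k$ from $i$ to $j$ in layer $l$. Given weights $a^{(l)}\in\mathbb R^R$, set for $i\ne j$
$$
H^{(l)}_{ij}=w_i^{(l)}w_j^{(l)}\sum_{k=1}^Ra^{(l)}_k\,d^{-k/2}\Big(N^{(l)}_k(i,j)-\frac{d^k}m\Big).\tag{3.1}
$$
The $k$-th normalized count has mean about $\theta_l^k\sigma_i\sigma_j/m$, so its ideal weight is $\theta_l^k$. One layer does not determine $\theta_l$. We use instead the conditional mean of $\theta_l^k$ given the cycle counts.

### 3.2 Joining the layers

Split the nodes into $q$ colour classes whose sizes differ by at most one. Do the same for the layers in use. For $u\ne v$, let $\Omega_{uv}$ be the set of *walks* $(v_0,\dots,v_\ell;l_1,\dots,l_\ell)$ such that

- $v_0=u$ and $v_\ell=v$;
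- the inner nodes $v_1,\dots,v_{\ell-1}$ have distinct colours and differ from $u$ and $v$;
- the layers $l_1,\dots,l_\ell$ have distinct colours.

Put $W_{uu}=0$ and
$$
W_{uv}=\sum_{\Omega_{uv}}\ \prod_{t=1}^{\ell}H^{(l_t)}_{v_{t-1}v_t}.\tag{3.2}
$$
A candidate $s\in\{\pm1\}^n$ is scored on a set $\mathcal V$ of held-out layers by
$$
T(s)=\frac1{|\mathcal V|}\sum_{l\in\mathcal V}\min(1,|\Delta_l(s)|),\qquad
\Delta_l(s)=\frac{2}{m\sqrt d}\sum_{\substack{i<j\\ i,j\in J_l}}\Big(A^{(l)}_{ij}-\frac dm\Big)s_is_j .
$$

> **Algorithm 1: Weighted walks across layers**
>
> **Input:** the layers, the weights $a^{(l)}$, and parameters $\ell,q,\epsilon_0$.
>
> 1. Let $\mathcal V$ consist of the last $\lceil\epsilon_0L\rceil$ layers.
> 2. Compute $W$ from the other layers.
> 3. List the vectors $(\mathrm{sign}(W_{uv}-t))_{v\in[n]}$ for $u\in[n]$ and $t\in\mathbb R$, with $\mathrm{sign}(0)=1$.
>
> **Output:** a listed vector that maximizes $T$.

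The list has at most $n(n+1)$ members. Dynamic programming over the current node and the two sets of used colours computes $W$ in time $4^qn^{O(1)}$.

**Theorem 1.** *Let $\kappa>\kappa_{\rm comp}$. There are constants $R,\epsilon_0$, a fixed finitely supported function $a$, and $\ell,q=O(\log n)$ such that Algorithm 1 with $a^{(l)}=a(\mathrm{cyc}(A^{(l)}))$ achieves weak recovery. Its running time is polynomial in $n$.*

**Remark 1.** If all layers receive the same weights, the proof gives $\kappa_0$ in place of $\kappa_{\rm comp}$. A layer has of order $m$ edges and only $O(1)$ short cycles on average. By Proposition 1, these few cycles still lower the threshold by a constant factor whenever the strengths vary.

## 4 The statistical threshold: searching over the strengths

There are far fewer strengths than labels, so we can afford to guess them.

> **Algorithm 2: Search over the strengths**
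>
> **Input:** the layers, a finite grid $\mathcal G\subset[-1,1]$, and parameters $R,\ell,q,\epsilon_0$.
>
> 1. For each $\tilde\theta\in\mathcal G^L$, run steps 1–3 of Algorithm 1 with $a_k^{(l)}=\tilde\theta_l^{\,k}$.
> 2. Merge the lists.
>
> **Output:** a listed vector that maximizes $T$.

**Theorem 2.**

1. *If $\kappa<\kappa_{\rm stat}$, then $\mathrm{ov}(\hat\sigma)\to0$ in probability for every estimator, even one that is given $\theta_1,\dots,\theta_L$.*
2. *If $\kappa>\kappa_{\rm stat}$, then Algorithm 2 with suitable parameters achieves weak recovery in time $e^{O(1/\rho)}$. If the strengths are given, polynomial time suffices.*

**Remark 2.** The proof of part 1 covers any deterministic pattern of missing nodes with $L=o(n)$. Recovery is impossible whenever the $L\times L$ matrix with entries $\theta_l\theta_{l'}|J_l\cap J_{l'}|/m$ has norm at most $1-\epsilon$, for a fixed $\epsilon>0$.

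## 5 The computational threshold: a low-degree lower bound

The usual null model of Erdős–Rényi layers is unsuitable here, because counting $4$-cycles distinguishes it from $\mathbb P$ for every $\kappa>0$. We use the law $\mathbb Q$ defined as in Section 2.2, except that each layer receives its own independent uniform labels. Every layer has the same law under $\mathbb P$ and $\mathbb Q$. The testing problem is to decide whether the layers share a partition. It reduces to clustering by sample splitting, as in Lei et al. (2023).

**Proposition 2.** *An algorithm that achieves weak recovery from $L$ layers yields, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ on $L+\lceil\sqrt L\rceil$ layers whose two error probabilities tend to zero.*

A function of the data has *layer degree* at most $D$ if it is a sum of functions that each depend on $J_1,\dots,J_L$ and on at most $D$ of the graphs. This includes polynomials of degree $D$ in the adjacency matrices. It also includes polynomials of degree $D$ in arbitrary statistics of single layers, such as their eigenvectors or exact posterior marginals.

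Write $\|f\|_{\mathbb Q}^2=\mathbb E_{\mathbb Q}f^2$. We say that $f$ *strongly separates* $\mathbb P$ and $\mathbb Q$ if its standard deviations under both laws are $o(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|)$. Let $\mathcal E$ be the event that $\big||J_l|-m\big|\le m^{3/4}$ for all $l$. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2Le^{-\sqrt m/3}\to0$.

**Theorem 3.**

1. *If $\kappa<\kappa_{\rm comp}$, there are $c,C>0$ such that every $f$ of layer degree at most $c/\rho$ satisfies*
$$
\big|\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal E}]\big|\le C\|f\|_{\mathbb Q},\qquad
\big|\mathbb E_{\mathbb P}[f\sigma_1\sigma_2\mathbf 1_{\mathcal E}]\big|\le \frac{C}{\sqrt n}\|f\|_{\mathbb Q}.
$$
*In particular, no such function strongly separates $\mathbb P$ and $\mathbb Q$.*
2. *If $\kappa>\kappa_{\rm comp}$, some $f\neq0$ of layer degree $O(\log n)$ satisfies $\mathbb E_{\mathbb P}[f\sigma_1\sigma_2\mathbf 1_{\mathcal E}]\ge n^{-o(1)}\|f\|_{\mathbb Q}$. If $\kappa>\kappa_{\rm stat}$, the same holds with layer degree $O(1/\rho)$.*

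**Remark 3.** Theorem 3 is unconditional, but it concerns a restricted class of statistics. It is evidence of hardness and does not rule out all polynomial-time algorithms. Its second inequality measures $f$ under $\mathbb Q$, whereas the estimation framework of Schramm and Wein (2022) measures it under $\mathbb P$.

**Remark 4.** Degree $D$ is commonly read as running time $e^{D}$, up to logarithmic factors in the exponent. On that reading Algorithm 2 is optimal throughout the gap. For $\rho=n^{-b}$ with $0<b<1$, the cost there is $\exp(n^{b+o(1)})$. Unknown signs are not needed for this barrier: by Proposition 1, it appears for any nondegenerate law of positive strengths.

## 6 Future work

With more communities the strength of a layer becomes a matrix. We expect $\kappa_{\rm comp}$ then to be determined by the top eigenvalue of a tensor version of (1.1). Our results leave open the critical values of $\kappa$ and the range $\rho\gtrsim1/\log^2n$. The exponent in the running time of Algorithm 1 also grows as $\kappa$ approaches $\kappa_{\rm comp}$, so a spectral method with the same threshold would be of practical interest.

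---

# Supplementary Material

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D proves the two propositions. The standard tools, Lemmas 2–5, are in Appendix E.

## A Proof of Theorem 1

We allow weights $a^{(l)}=a(\theta_l,\mathrm{cyc}(A^{(l)}))$ for any bounded measurable $a$, so that the argument also serves Theorem 2. Call $\sigma$ *balanced* if $|\sum_i\sigma_i|\le n^{2/3}$. This fails with probability at most $2e^{-n^{1/3}/2}$.

In Steps 1–3 we condition on a balanced $\sigma$, and all estimates are uniform in it. These steps involve only the layers outside $\mathcal V$. Within them, $L$ denotes the number of those layers and $\kappa=\lim\rho L$. With $a_k=a_k(\theta,X_{\le R})$, put
$$
\alpha_1=\sum_{k\le R}\mathbb E[a_k\theta^k],\quad 
\alpha_2=\sum_{k\le R}\mathbb E[a_k^2],\quad
\beta=\frac1{\alpha_2}\sum_{k\le R}\mathbb E[a_k^2\delta^k],\quad 
\gamma=\frac{\kappa\alpha_1^2}{\alpha_2}.
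$$
Assume that $\alpha_1>0$ and $\gamma>1$, and note that $|\beta|\le\theta_*/\sqrt d<1$. We multiply every $H^{(l)}$ by $m/(\rho^2\alpha_1)$, which does not change the output. Given $\sigma$, these matrices are i.i.d.

**Step 1: moments of one layer.** We claim that, for distinct $i,j,i',j'$,
$$
e_{ij}:=\sigma_i\sigma_j\,\mathbb EH_{ij}=1+o(1),\qquad 
\mathbb EH_{ij}^2=(1+o(1))\frac{nL}{\gamma}(1+\beta\sigma_i\sigma_j),\tag{A.1}
$$
$$
\mathbb E|H_{ij}|\le C,\qquad \mathbb EH_{ij}^2\le CnL,\qquad \mathbb E|H_{ij}H_{ij'}|\le CL,\qquad \mathbb E|H_{ij}H_{i'j'}|\le C.\tag{A.2}
$$
The bounds (A.2) hold for unbalanced $\sigma$ too.

Condition on the nodes named in the expectation being observed. A fixed graph that has $e$ edges and $v$ further nodes then has $O(m^{v-e})$ copies in expectation. For one path we have $v-e\le-1$. For a union of two paths we have $v-e\le-2$ in each of the following cases:

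- the paths are distinct and both join $i$ to $j$, since their union is connected and has a cycle;
- they join $i$ to $j$ and $i$ to $j'$, since their union is connected and contains three named nodes;
- they join $i$ to $j$ and $i'$ to $j'$, since their union has at most two components and contains four named nodes.

Now $|H_{ij}|\le Cm\rho^{-2}w_iw_j\big(\sum_kN_k(i,j)+1/m\big)$. Since $1/\rho\sim L/\kappa$ and $m/\rho^2\sim nL/\kappa$, this proves (A.2).

For (A.1), fix $\theta$ and condition on a given forest of bounded size being present in the layer. A cycle that meets the forest has more new edges than new nodes. So with probability $1-O(1/m)$ no cycle of length at most $R$ meets it. By Lemma 2, $\mathrm{cyc}(A)$ still converges to the law of $X_{\le R}$ given $\theta$. Since $\sigma$ is balanced,
$$
\mathbb E[N_k(i,j)\mid\theta,\ i,j\in J]=\frac{d^k}{m}\big(1+\delta^k\sigma_i\sigma_j+o(1)\big).
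$$
Take the forest to be each path in turn. For every bounded $g$ we get
$$
\mathbb E[g(\mathrm{cyc}(A))N_k(i,j)\mid\theta,\ i,j\in J]
=\frac{d^k}{m}\Big((1+\delta^k\sigma_i\sigma_j)\,\mathbb E[g(X_{\le R})\mid\theta]+o(1)\Big).
$$
For the mean of $H_{ij}$, use $g=a_k$, and treat the centring term with the edgeless forest $\{i,j\}$. For the second moment, use $g=a_k^2$: the pairs of identical paths contribute order $1/m$, and all other terms contribute $O(m^{-2})$. Bounded convergence in $\theta$ gives (A.1).

**Step 2: moments of $W$.** Fix $\epsilon\in(0,1/3)$ so small that $\chi=(1-3\epsilon)^{-1}$ satisfies $z:=\chi^6/\gamma<1$. Take $\ell=\lceil\log n/\log(1/z)\rceil$ and $q=\lceil\ell/\epsilon\rceil$. We show that, for some $M=M(\sigma)>0$,
$$
\sigma_u\sigma_v\mathbb EW_{uv}=(1+o(1))M,\qquad \mathbb EW_{uv}^2\le CM^2,\qquad \mathrm{Var}(\sigma^TW\sigma)=o(n^4M^2).\tag{A.3}
$$

Give a walk the weight $\prod_te_{v_{t-1}v_t}>0$. Its layers are distinct, so this is $\sigma_{v_0}\sigma_{v_\ell}$ times the mean of its term in (3.2). Let $\nu$ be the probability measure proportional to this weight, either on one set $\Omega_{uv}$ (the *pinned case*) or on their union (the *unpinned case*). All nodes of the walk are called *free*, except the two endpoints in the pinned case.

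Given all the other coordinates, a free node has at least $(1-2\epsilon)n$ admissible values, and a layer has at least $(1-2\epsilon)L$. The resulting weights agree up to a factor $1+o(1)$. Hence
$$
\nu(\text{$i$ given free nodes and $j$ given layers take prescribed values})\le(\chi/n)^i(\chi/L)^j.\tag{A.4}
$$

Let $M$ be the sum of $\prod_{t=2}^{\ell-1}e_{v_{t-1}v_t}$ over all choices of inner nodes with distinct colours and layers with distinct colours. By the argument for (A.4), the choices that contain $u$ or $v$ carry a fraction $O(\ell/n)$ of this sum. This gives the first claim in (A.3).

Let $\Sigma=\sigma_u\sigma_vW_{uv}$ in the pinned case and $\Sigma=\sigma^TW\sigma$ in the unpinned case. Draw $\omega,\omega'$ independently from $\nu$. Consider two steps, one from each walk, that use the same layer. Call them *common*, *touching* or *distant* if they share two nodes, one node or no node. The layers are independent, so by Step 1 the ratio $\mathbb E\Sigma^2/(\mathbb E\Sigma)^2$ is at most the $\nu\otimes\nu$-mean of a product with one factor for each such pair. The factor is
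$$
\chi\frac{nL}\gamma(1+\beta\sigma_i\sigma_j)\ \text{ for a common step }\{i,j\},\qquad CL\ \text{ for a touching pair},\qquad C\ \text{ for a distant pair}.
$$

The *pattern* of $(\omega,\omega')$ lists the pairs of positions at which $v'_{t'}=v_t$ or $l'_{t'}=l_t$. The shared nodes and the common steps form node-disjoint subpaths of both walks. We call them *segments*, and a segment may be a single node.

Fix a pattern. Given $\omega$, it prescribes some coordinates of $\omega'$, and (A.4) bounds the probability of this. It remains to average $\prod_{t\in I}(1+\beta\sigma_{v_{t-1}}\sigma_{v_t})$ over $\omega$, where $I$ is the set of common steps of $\omega$. This product is nonnegative and involves at most $2|I|$ free nodes. By (A.4), we may replace them by independent uniform nodes at the cost of a factor $\chi^{2|I|}$. We then sum out each maximal run of $I$, starting from a free end. Each step costs at most $1+n^{-1/3}\le\chi$, so the average is at most $\chi^{3|I|}$.

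A free end always exists, except when $\omega=\omega'$ in the pinned case. There we bound one factor by $2$, and the pattern contributes at most $2nz^\ell\le2$. Every other pattern contributes at most the product of

- $z^j$ for each segment with $j$ steps that contains a pinned node;
- $z^j\chi/n$ for each other segment with $j$ steps;
- $C\chi$ for each touching pair, and $C\chi/L$ for each distant pair.

We now sum over patterns. A touching pair consists of a step of $\omega'$ that leaves a segment and a step of $\omega$ at the same node. There are at most two steps of the first kind per segment, each with at most two possible partners. Touching pairs therefore cost at most $C'=(1+2C\chi)^2$ per segment. A segment containing a pinned node is determined by its length. Any other segment of a given length has at most $2(\ell+1)^2$ placements, and a distant pair has at most $\ell^2$. The sum over unpinned segments and distant pairs is thus at most
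$$
\exp\Big(\frac{2(\ell+1)^2\chi C'}{n(1-z)}+\frac{C\chi\ell^2}{L}\Big)=1+o(1),
$$
because $L\gg\log^2n$. In the unpinned case this is the whole sum, which proves the third claim in (A.3). In the pinned case the sum is at most $(1+o(1))(C'/(1-z))^2+2$, which proves the second.

**Step 3: the list contains a good vector.** Fix $\eta>0$. By (A.3), with probability at least $1-\eta-o(1)$,
$$
\sigma^TW\sigma\ge n^2M/2\quad\text{and}\quad\|W\|_F^2\le Cn^2M^2/\eta .
$$
Then $\sigma^TW\sigma\ge bn\|W\|_F$ with $b=\frac12\sqrt{\eta/C}$. By Cauchy–Schwarz, some nonzero row of $W$, rescaled to a vector $y$ with $\|y\|^2=n$, satisfies $|y^T\sigma|\ge bn$.

Let $t$ be uniform on $[-1/b,1/b]$. The mean of $\mathrm{sign}(y_v-t)$ is $by_v$ clipped to $[-1,1]$, which differs from $by_v$ by at most $b^2y_v^2/4$. So some $t$ gives overlap at least $b^2-b^2/4$. Therefore the best overlap in the list is bounded away from zero in probability.

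**Step 4: selection.** Fix any $\sigma$ and $s$, and let $S=\sum_{i\in J_l}s_i\sigma_i$. This sum has mean $m\,s^T\sigma/n$ and variance at most $m$. Given $J_l$ and $\theta_l$, the variable $\Delta_l(s)$ has mean $\theta_l(S^2-|J_l|)/m^2$ and variance at most $4|J_l|^2/m^3$. Consequently
$$
\mathbb E\big|\Delta_l(s)-\theta_l\,\mathrm{ov}(s)^2\big|\le Cm^{-1/2}.\tag{A.5}
$$
Call $l\in\mathcal V$ *bad* for $s$ if this difference exceeds $m^{-1/4}$. Given $\sigma$, these events are independent and have probability at most $Cm^{-1/4}$. For fixed $\eta>0$, more than $\eta|\mathcal V|$ layers are bad with probability at most
$$
2^{|\mathcal V|}(Cm^{-1/4})^{\eta|\mathcal V|}.
$$
A union bound therefore applies to any list of $e^{O(|\mathcal V|)}$ vectors computed from the other layers. With the law of large numbers for the $|\theta_l|$, we obtain, provided $|\mathcal V|\to\infty$,
$$
\max_{s\text{ in the list}}\big|T(s)-\mathrm{ov}(s)^2\,\mathbb E|\theta|\big|\to0\quad\text{in probability}.\tag{A.6}
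$$
Since $\mathbb E|\theta|>0$, the output attains the best overlap in the list up to $o(1)$.

**Conclusion.** We return to the original $L$ and $\kappa$. For $a_k=\mathbb E(\theta^k\mid X_{\le R})$ we have
$$
\alpha_1=\alpha_2=\sum_{k\le R}\mathbb E\big[\mathbb E(\theta^k\mid X_{\le R})^2\big].
$$
By martingale convergence this increases to $1/\kappa_{\rm comp}$ as $R\to\infty$. Choose $R$ large and $\epsilon_0$ small, so that $(1-\epsilon_0)\kappa\alpha_1^2/\alpha_2>1$. This inequality survives when $a$ is replaced by a close $L^2$ approximation with finite support and rational values. Steps 1–4 then prove the theorem. $\square$

## B Proof of Theorem 2

**Part 2.** Let $\tilde\theta$ be the point of $\mathcal G$ nearest to $\theta$, and take $a_k=\tilde\theta^k$. As the grid is refined and then $R\to\infty$, both $\alpha_1$ and $\alpha_2$ tend to $1/\kappa_{\rm stat}$. We can therefore fix the parameters so that $\gamma>1$ in Appendix A.

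One of the guesses is the rounded vector of true strengths, and Steps 1–3 apply to its list. The merged list has at most $|\mathcal G|^Ln(n+1)=e^{O(L)}$ members and does not depend on the layers in $\mathcal V$, so (A.6) applies to it. The running time is $e^{O(L)}n^{O(1)}=e^{O(1/\rho)}$. When the strengths are given, a single guess is enough.

**Part 1.** Let $\mathbb P_0$ be the Erdős–Rényi law on $J$ with edge probability $d/m$. Let $\Lambda_{\theta,\tau}$ be the density of $\mathrm{SBM}(J,\tau,\theta)$ with respect to $\mathbb P_0$. A computation for each pair of nodes gives
$$
\mathbb E_0[\Lambda_{\theta,\tau}\Lambda_{\theta',\tau'}]=\prod_{i<j}\Big(1+\frac{\theta\theta'}{m-d}\,\tau_i\tau_i'\tau_j\tau_j'\Big).\tag{B.1}
$$

**Step 1: a criterion for a fixed pattern.** Condition on the sets $J_l$ and on the strengths. Put
$$
\Gamma=\frac1{m-d}\sum_l\theta_l^2\,w^{(l)}(w^{(l)})^T ,
$$
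and suppose that $\|\Gamma\|\le1-\epsilon$. Let $\sigma,\sigma'$ be independent draws from the posterior, and let $\xi$ be uniform on $\{\pm1\}^n$. The matrix $\Gamma'=\Gamma+\frac\epsilon{2n}\mathbf 1\mathbf 1^T$ has rank at most $L+1$ and norm at most $1-\epsilon/2$. For $y>0$, Lemma 3, (B.1) and Lemma 4 give
$$
\mathbb P(|\sigma^T\sigma'|\ge yn)^2
\le\mathbb E\big[\mathbf 1_{\{|\mathbf 1^T\xi|\ge yn\}}e^{\xi^T\Gamma\xi/2}\big]
\le e^{-\epsilon y^2n/4}\,\mathbb Ee^{\xi^T\Gamma'\xi/2}
\le e^{-\epsilon y^2n/4}(2/\epsilon)^{(L+1)/2}.
$$
This tends to zero because $L=o(n)$. Let $G$ be the posterior mean of $\sigma\sigma^T$. Then $\mathbb E\|G\|_F^2=\mathbb E(\sigma^T\sigma')^2=o(n^2)$. Every estimator thus satisfies
$$
\mathbb E(\hat\sigma^T\sigma)^2=\mathbb E[\hat\sigma^TG\hat\sigma]\le n\,\mathbb E\|G\|_F=o(n^2).
$$

**Step 2: the norm of $\Gamma$.** Let $\boldsymbol\theta=(\theta_l)_l$ and $g_i=(\theta_lw_i^{(l)})_l\in\mathbb R^L$. The matrix $\Gamma$ has the same norm as $\tilde\Gamma=\sum_ig_ig_i^T/(m-d)$, and
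$$
\mathbb E[\tilde\Gamma\mid\boldsymbol\theta]=\frac m{m-d}\Big((1-\rho)\,\mathrm{diag}(\theta_l^2)+\rho\,\boldsymbol\theta\boldsymbol\theta^T\Big).
$$
The hypothesis reads $\kappa\,\mathbb E[\theta^2/(1-\theta^2)]<1$. So there is $\lambda\in(\theta_*^2,1)$ such that $\rho\sum_l\theta_l^2/(\lambda-\theta_l^2)\le1$ with probability tending to one. On this event, Cauchy–Schwarz gives $\rho(\boldsymbol\theta^Ty)^2\le\sum_l(\lambda-\theta_l^2)y_l^2$ for all $y$. The conditional mean therefore has norm at most $\lambda+o(1)$.

Some node lies in more than $\log n$ layers with probability at most $n(e\rho L/\log n)^{\log n}=o(1)$. Delete the summands of such nodes, which can only decrease the mean in the semidefinite order. Given $\boldsymbol\theta$, the resulting summands are independent and positive semidefinite, with norm at most $B=\log n/(m-d)$. Their matrix variance is at most $B$. Since $B\log n\to0$, Lemma 5 gives $\|\Gamma\|\le\lambda+o(1)$ in probability. Step 1 finishes the proof. $\square$

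## C Proof of Theorem 3

### C.1 The posterior of one layer

Consider one layer on $N$ nodes, with uniform labels and hidden $\theta\sim\mu$. Let $\tau,\tau'$ be independent draws from the posterior of the labels, and put $S=\tau^T\tau'$. Posterior means are denoted by $\langle\cdot\rangle$.

**Lemma 1.** *Uniformly in $|N-m|\le m^{3/4}$ and $y\geq 0$,*
$$
\Pr(|S|\ge y\sqrt m)\le Ce^{-cy^2},\qquad \frac{\mathbb ES^2}{m}\le1+\frac1{\kappa_{\rm comp}}+o(1).
$$

*Proof.* It suffices to treat an arbitrary sequence of admissible $N$. Write $t=\theta\theta'$. The product (B.1) is at most $C\exp\big(\theta_*^2S^2/(2(m-d))\big)$. Under the prior, Lemma 4 gives $\mathbb Ee^{bS^2/(2N)}\le(1-b)^{-1/2}$ for $b=(1+\theta_*^2)/2$. As $b>\theta_*^2$, Lemma 3 yields the tail bound.

Fix $R$. Let $\pi_\theta$ be the law of $X_{\le R}$ given $\theta$, let $\pi=\int\pi_\theta\,d\mu$, and let $\zeta=\pi/\pi_0$. Let $\bar\Lambda$ be the prior mean of $\Lambda_{\theta,\tau}$, which is the density of the layer. Write $\mathbf 1_x$ for the indicator of $\{\mathrm{cyc}(A)=x\}$. By Lemma 2, $\mathbb E_0\mathbf 1_x\to\pi_0(x)$ and $\mathbb E_0[\mathbf 1_x\bar\Lambda]\to\pi(x)$.

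Next consider the probability measure proportional to $\Lambda_{\theta,\tau}\Lambda_{\theta',\tau'}\mathbb P_0$. Its edges are independent, with probabilities
$$
(1+o(1))\frac dm(1+\delta\tau_i\tau_j)(1+\delta'\tau'_i\tau'_j).
$$
Under the prior, each of the four values of $(\tau_i,\tau'_i)$ occurs $(1+o(1))m/4$ times with probability tending to one. By Lemma 2, the cycle counts are then asymptotically independent Poisson variables with means $d^k(1+\delta^k)(1+\delta'^k)/(2k)$. The limiting mass at $x$ is
$$
\frac{\pi_\theta(x)\pi_{\theta'}(x)}{\pi_0(x)}\exp\Big(-\sum_{k=3}^R\frac{t^k}{2k}\Big).
$$
For $S=O(\sqrt m)$, the normalizing constant (B.1) equals $(1+o(1))\exp\big(tS^2/(2m)-t/2-t^2/4\big)$. Under the prior, $S/\sqrt m$ converges to a standard Gaussian variable $g$. For $F(y)=1$ or $F(y)=y^2$,
$$
\mathbb E\big[F(g)e^{tg^2/2}\big]e^{-t/2-t^2/4}=\exp\Big(\sum_{k\ge3}\frac{t^k}{2k}\Big)\,\mathbb EF\Big(\frac g{\sqrt{1-t}}\Big).
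$$
The first paragraph supplies uniform integrability. Integrating over $\tau,\tau'$ and then over $\theta,\theta'$, we obtain
$$
\mathbb E_0\big[\mathbf 1_x\bar\Lambda^2\langle F(S/\sqrt m)\rangle\big]\to\pi(x)\zeta(x)\,\mathbb E_x\Big[\exp\Big(\sum_{k>R}\frac{t^k}{2k}\Big)F\Big(\frac g{\sqrt{1-t}}\Big)\Big].\tag{C.1}
$$
Under $\mathbb E_x$, the variables $\theta,\theta'$ are independent draws from the law of $\theta$ given $X_{\le R}=x$, and $g$ is independent of them. The exponential in (C.1) is at most $1+\eta_R$, where $\eta_R\to0$ as $R\to\infty$.

With $F=1$, (C.1) gives $\limsup\mathbb E_0[\mathbf 1_x(\bar\Lambda-\zeta(x))^2]\le\eta_R\pi(x)\zeta(x)$. Fix $\epsilon\in(0,1)$. By Chebyshev's inequality,
$$
\limsup\ \mathbb E_0\big[\bar\Lambda\,\mathbf 1_x\mathbf 1_{\{\bar\Lambda<(1-\epsilon)\zeta(x)\}}\big]\le\eta_R\pi(x)/\epsilon^2 .
$$
Choose a finite set $\mathcal X$ with $\pi(\mathcal X)\ge1-\epsilon$. Let $\mathcal B$ be the event that $\mathrm{cyc}(A)\in\mathcal X$ and $\bar\Lambda\ge(1-\epsilon)\zeta(\mathrm{cyc}(A))$. Then $\limsup\Pr(\mathcal B^c)\le\epsilon+\eta_R/\epsilon^2$. The tail bound gives $\mathbb E[\mathbf 1_{\mathcal B^c}S^2/m]\le C\Pr(\mathcal B^c)^{1/2}$.

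On $\mathcal B$ we have $\bar\Lambda\le\bar\Lambda^2/((1-\epsilon)\zeta)$. So (C.1) with $F(y)=y^2$ gives
$$
\limsup\ \mathbb E[\mathbf 1_{\mathcal B}S^2/m]\le\frac{1+\eta_R}{1-\epsilon}\sum_x\pi(x)\,\mathbb E_x\frac1{1-\theta\theta'}
=\frac{1+\eta_R}{1-\epsilon}\sum_{k\ge0}\mathbb E\big[\mathbb E(\theta^k\mid X_{\le R})^2\big].
$$
By Jensen's inequality the last sum is at most $1+1/\kappa_{\rm comp}$. Let $R\to\infty$ and then $\epsilon\to0$. $\square$

### C.2 Proof of part 1

Condition both laws on $\mathcal E$. It suffices to prove the two inequalities for the conditioned laws. The sets $J_l$ remain i.i.d., invariant in law under permutations of the nodes, and independent of $\sigma$.

**Step 1: projection.** Given $J_l$ and $\sigma$, Bayes' rule shows that the density of $A^{(l)}$ with respect to its law under $\mathbb Q$ is
$$
2^{|J_l|}\Pr(\tau=\sigma_{J_l}\mid A^{(l)})=1+\psi_l(\sigma),\qquad \psi_l(\sigma)=\sum_{\emptyset\ne I\subset J_l}\sigma^I\langle\tau^I\rangle_l .
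$$
Under $\mathbb Q$ and given the sets $J_l$, the $\psi_l(\sigma)$ are independent and centred. A product of more than $D$ of them is therefore orthogonal to every $f$ of layer degree at most $D$. For such $f$, and for $\phi=1$ or $\phi=\sigma_1\sigma_2$,
$$
\mathbb E_{\mathbb P}[f\phi]=\mathbb E_{\mathbb Q}[f\Psi],\qquad 
\Psi=\mathbb E_\sigma\Big[\phi(\sigma)\sum_{\mathcal T\subset[L],\,|\mathcal T|\le D}\ \prod_{l\in\mathcal T}\psi_l(\sigma)\Big].
$$
Let $\sigma,\sigma'$ be independent and uniform, and put $K(\sigma,\sigma')=\mathbb E_{\mathbb Q}[\psi_1(\sigma)\psi_1(\sigma')]$. Then
$$
\|\Psi\|_{\mathbb Q}^2=\mathbb E_{\sigma,\sigma'}\Big[\phi(\sigma)\phi(\sigma')\sum_{j\le D}\binom LjK^j\Big].\tag{C.2}
$$
By Cauchy–Schwarz, it suffices to bound (C.2) by $C$ for $\phi=1$ and by $C/n$ for $\phi=\sigma_1\sigma_2$.

**Step 2: the Fourier coefficients of $K$.** Extend the posterior draws $\tau,\tau'$ of layer $1$ by zero outside $J_1$. Then
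$$
K=\sum_{I,I'\ne\emptyset}\sigma^I\sigma'^{I'}\,\mathbb E[\tau^I\tau'^{I'}].
$$
By symmetry, $\mathbb E[\tau^I\tau'^{I'}]$ depends only on $\mathbf k=(|I\setminus I'|,|I'\setminus I|,|I\cap I'|)$. Call it $g_{\mathbf k}$, and put $h=k_1+k_2+k_3$ and $\mathbf k!=k_1!k_2!k_3!$.

The posterior is invariant under a global flip, so $g_{\mathbf k}=0$ unless $|I|$ and $|I'|$ are even. The only term of $K$ with $h\le2$ thus has $\mathbf k=(0,0,2)$. Fix $c_1\in(1/\kappa_{\rm comp},1/\kappa)$. Lemma 1 gives
$$
0\le g_{(0,0,2)}=\frac{\mathbb E[S^2-|J_1|]}{n(n-1)}\le\frac{c_1\rho}{n}.\tag{C.3}
$$
For the other terms we use the generating function
$$
\Phi(z)=\mathbb E\prod_{i=1}^n(1+z_1\tau_i+z_2\tau_i'+z_3\tau_i\tau'_i)=\sum_{\mathbf k}\frac{n!}{(n-h)!\,\mathbf k!}\,g_{\mathbf k}\,z_1^{k_1}z_2^{k_2}z_3^{k_3}.
$$
For complex $x$ we have $|1+x|\le\exp(\mathrm{Re}\,x+|x|^2/2)$. When $|z_1|=|z_2|=|z_3|=r$, it follows that
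$$
|\Phi(z)|\le\mathbb E\exp\Big(r\big(|\mathbf 1^T\tau|+|\mathbf 1^T\tau'|+|S|\big)+\tfrac92r^2|J_1|\Big)\le Ce^{Cmr^2}.
$$
Here we used Hölder's inequality, the tail bound of Lemma 1, and the fact that each of $\tau,\tau'$ is marginally uniform on $J_1$. Apply Cauchy's estimate with $r^2=h/m$, and use $n!/(n-h)!\ge(n/e)^h$. This gives
$$
|g_{\mathbf k}|\le\mathbf k!\,\Big(\frac{C\rho}{hn}\Big)^{h/2}.\tag{C.4}
$$

**Step 3: domination.** For functions of $(\sigma,\sigma')$, write $F\preceq\bar F$ if each Fourier coefficient of $F$ is bounded in absolute value by the corresponding coefficient of $\bar F$. This relation is preserved by sums and products. Put
$$
U_1=\mathbf 1^T\sigma,\qquad U_2=\mathbf 1^T\sigma',\qquad U_3=\sigma^T\sigma',\qquad V=(U_1^2+U_2^2+U_3^2)/n .
$$
The sum of all monomials $\sigma^I\sigma'^{I'}$ of type $\mathbf k$ is $\preceq U_1^{k_1}U_2^{k_2}U_3^{k_3}/\mathbf k!$. By (C.3) and (C.4),
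$$
K\preceq\bar K:=\frac{c_1\rho\,U_3^2}{2n}+\sum_{h=3}^n\Big(\frac{C\rho}{hn}\Big)^{h/2}(U_1+U_2+U_3)^h .
$$
For $x\ge0$ we have
$$
\sum_{h\ge3}x^hh^{-h/2}\le x^3\sum_{j\ge0}\frac{x^j}{\sqrt{j!}}\le\sqrt2\,x^3e^{x^2}.
$$
So the sum over $h$ is at most $C(\rho V)^{3/2}e^{C\rho V}$ in absolute value. For every $\epsilon>0$, this is at most $\epsilon\rho Ve^{C_\epsilon\rho V}$ for a suitable $C_\epsilon$. Hence
$$
|\bar K|\le\rho\Big(\frac{c_1U_3^2}{2n}+\epsilon V\Big)e^{C_\epsilon\rho V}.
$$
Let $\bar F=\sum_{j\le D}\binom Lj\bar K^j$. Using $\binom Lj\le L^j/j!$, we obtain
$$
|\bar F|\le\exp\Big(c_1\rho L\frac{U_3^2}{2n}+(\epsilon\rho L+C_\epsilon\rho D)V\Big).
$$
The exponent has the form $\sum_ib_iU_i^2/(2n)$, where $b_i\ge0$ and $\sum_ib_i=c_1\rho L+6(\epsilon\rho L+C_\epsilon\rho D)$. Since $c_1\kappa<1$, we can choose $\epsilon$ and then $c$ so that this sum stays below a constant $b<1$ for all $D\le c/\rho$.

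Each $U_i$ is a sum of $n$ independent signs. Convexity and Lemma 4 therefore give $\mathbb E|\bar F|\le C$. Increasing $b_3$ slightly also gives $\mathbb E[U_3^2|\bar F|]\le Cn$.

**Conclusion.** For both choices of $\phi$, (C.2) is a Fourier coefficient of a function that is $\preceq\bar F$. For $\phi=1$ it is at most $\mathbb E\bar F\le C$. The function $\bar F$ is invariant under permutations of the nodes and has nonnegative coefficients. So for $\phi=\sigma_1\sigma_2$, (C.2) is at most
$$
\mathbb E[\sigma_1\sigma_1'\sigma_2\sigma_2'\bar F]\le\frac{\mathbb E[U_3^2\bar F]}{n(n-1)}\le\frac Cn .
$$
This proves both inequalities.

Finally, suppose that $f$ strongly separates the unconditioned laws. Normalize it so that $\mathbb E_{\mathbb Q}f=0$ and $\mathbb E_{\mathbb P}f=1$. Then $\|f\|_{\mathbb Q}\to0$ and $\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal E}]\to1$, which contradicts the first inequality. $\square$

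### C.3 Proof of part 2

Let $\kappa>\kappa_{\rm comp}$ and take $f=W_{12}$ from Appendix A, which has layer degree at most $\ell$. For balanced $\sigma$ we have $M=(1+o(1))^\ell|\Omega_{12}|\ge n^{-o(1)}|\Omega_{12}|$. By (A.3) and Cauchy–Schwarz,
$$
\mathbb E[f\sigma_1\sigma_2\mathbf 1_{\mathcal E}\mid\sigma]=(1+o(1))M .
$$
By (A.2), unbalanced $\sigma$ contribute at most $2C^\ell e^{-n^{1/3}/2}|\Omega_{12}|$ in absolute value, which is negligible.

Under $\mathbb Q$ the matrices $H^{(l)}$ are i.i.d. Averaging Step 1 of Appendix A over the labels shows that they satisfy (A.2), the second formula of (A.1) with $\beta=0$, and $|\mathbb EH_{ij}|\le1$. The pattern count of Step 2, with all weights $e_{ij}$ replaced by $1$, then gives $\|f\|_{\mathbb Q}\le C|\Omega_{12}|$. This proves the first assertion.

Let $\kappa>\kappa_{\rm stat}$ and let $\hat\sigma$ be the output of Algorithm 2. Then $\mathbb E[\mathrm{ov}(\hat\sigma)^2\mathbf 1_{\mathcal E}]\ge c$, so some pair $i\neq j$ has $\mathbb E[\hat\sigma_i\hat\sigma_j\sigma_i\sigma_j\mathbf 1_{\mathcal E}]\ge c/2$. Relabel the nodes so that this pair is $(1,2)$, and take $f=\hat\sigma_1\hat\sigma_2$. It has norm $1$ and layer degree at most $L=O(1/\rho)$. $\square$

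## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The case of a point mass is immediate. In general,
$$
\frac1{\kappa_{\rm stat}}-\frac1{\kappa_{\rm comp}}=\sum_k\mathbb E\,\mathrm{Var}(\theta^k\mid X),\qquad
\frac1{\kappa_{\rm comp}}-\frac1{\kappa_0}=\sum_k\mathrm{Var}\big(\mathbb E(\theta^k\mid X)\big).
$$
Poisson laws with means $\lambda,\lambda'$ have Hellinger affinity $\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)$. Moreover,
$$
\sum_{k\ge3}\frac{d^k}{2k}\big(\sqrt{1+\delta^k}-1\big)^2\le\sum_{k\ge3}\frac{\theta^{2k}}{2k}<\infty .\tag{D.1}
$$
Kakutani's theorem states that two products of equivalent laws are equivalent when the product of the affinities is positive. The conditional laws of $X$ given $\theta$ are therefore mutually absolutely continuous. If $\mu$ is not a point mass, $\theta$ cannot be a function of $X$, so the first difference is positive. The second is positive because $\mathrm{Cov}(\theta^3,X_3)=d^{3/2}\mathrm{Var}(\theta^3)/6>0$.

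Now let $\mu$ be uniform on $\{\pm\vartheta\}$, and put $\eta=\mathbb E[\mathbb E(\mathrm{sign}\,\theta\mid X)^2]$. Then
$$
\frac1{\kappa_{\rm stat}}=\frac{\vartheta^2}{1-\vartheta^2},\qquad \frac1{\kappa_{\rm comp}}=\frac{\eta\vartheta^2+\vartheta^4}{1-\vartheta^4}.
$$
If $p_\pm$ are the two conditional densities of $X$, then (D.1) gives
$$
\eta=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=O(\vartheta^6).\qquad\square
$$

**Proof of Proposition 2.** Compute $\hat\sigma$ from the first $L$ layers, and let $\mathcal V$ consist of the others. Decide in favour of $\mathbb P$ when $T(\hat\sigma)>m^{-1/4}$. Under $\mathbb P$, this happens with probability tending to one, by (A.6) and weak recovery. Under $\mathbb Q$, the labels of a layer in $\mathcal V$ are independent of $\hat\sigma$, so their squared overlap with it has mean $1/n$. Then (A.5) gives $\mathbb E_{\mathbb Q}T(\hat\sigma)\le Cm^{-1/2}$, and Markov's inequality concludes. $\square$

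## E Auxiliary lemmas

**Lemma 2 (Short cycles).** *Let $B$ be a fixed symmetric $b\times b$ matrix with positive entries. Consider a graph with $(1+o(1))m/b$ nodes of each of $b$ types. Suppose that nodes of types $s,t$ are joined independently with probability $(1+o(1))bB_{st}/m$. Then the numbers of cycles of lengths $k=3,\dots,R$ converge jointly to independent Poisson variables with means $\mathrm{tr}(B^k)/(2k)$.*

*Proof.* In a joint factorial moment, the tuples of node-disjoint cycles contribute the product of these means in the limit. Any other tuple of distinct cycles has more edges than nodes in its union, so such tuples contribute $O(1/m)$ in total. $\square$

We use the lemma with $B=dP_\delta$ and with $B=dP_\delta\otimes P_{\delta'}$. Here $P_\delta=((1+\delta st)/2)_{s,t=\pm1}$, which has eigenvalues $1$ and $\delta$.

**Lemma 3 (Two posterior draws).** *Let a parameter $x$ have prior $\Pi$, and let the data have density $\Lambda_x$ with respect to $\mathbb P_0$. If $x,x'$ are independent draws from the posterior, then for every measurable set $B$,*
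$$
\Pr((x,x')\in B)^2\le\iint_B\mathbb E_0[\Lambda_x\Lambda_{x'}]\,\Pi(dx)\Pi(dx').
$$

*Proof.* Let $\bar\Lambda=\int\Lambda_x\,d\Pi$. The left side equals $(\mathbb E_0[\bar\Lambda\langle\mathbf 1_B\rangle])^2$. This is at most $\mathbb E_0[\bar\Lambda^2\langle\mathbf 1_B\rangle]$, which is the right side. $\square$

**Lemma 4 (Quadratic forms in signs).** *If $\xi$ is uniform on $\{\pm1\}^n$ and $\Gamma$ is positive semidefinite with $\|\Gamma\|<1$, then $\mathbb Ee^{\xi^T\Gamma\xi/2}\le\det(I_n-\Gamma)^{-1/2}$.*

*Proof.* Let $g$ be a standard Gaussian vector. The left side equals $\mathbb Ee^{g^T\Gamma^{1/2}\xi}$. Since $\cosh x\le e^{x^2/2}$, it is at most $\mathbb Ee^{g^T\Gamma g/2}$, which is the right side. $\square$

**Lemma 5 (Matrix Bernstein inequality; Tropp, 2012, Theorem 1.6).** *Let $G_i$ be independent centred symmetric $L\times L$ matrices with $\|G_i\|\le B$, and let $v=\|\sum_i\mathbb EG_i^2\|$. Then for $t>0$,*
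$$
\Pr\Big(\Big\|\sum_iG_i\Big\|\ge t\Big)\le2L\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).
$$
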